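# Globally Convergent Attitude Tracking from Uncalibrated Sensors of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude tracking laws based on inertial vectors normally take the response of each sensor as known. This paper removes that hypothesis. Each reading, possibly a scalar, is an unknown function of time and of one inertial direction expressed in the body frame. The function must have bounded derivatives and satisfy a nondegeneracy condition of known order $q$. The inertial directions, together with any available sign information, must exclude a rotational symmetry; this condition is necessary. For references with bounded rate and acceleration, and in the absence of noise, two sampled controllers drive the attitude and rate errors to zero exponentially from every initial state. They apply bounded torque and do not know the inertia, but their gains grow without bound. The first uses a gyro with a smooth bounded bias and rejects bounded disturbances. The second uses no gyro and rejects smooth bounded disturbances. With fixed gains tuned to a small ultimate noise level $\nu$, the first has ultimate attitude error $O(\nu^{1/(q+1)})$, and no controller has a better worst-case order. Asymptotic stability in Lyapunov's sense is shown to be unattainable in this setting.

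## I. Introduction

Many attitude controllers use body-frame measurements of known inertial vectors, such as gravity and the magnetic field (see e.g. [1], [2]). Benziane, El Hadri, Seba, Benallegue and Chitour [1] place a complementary filter inside such a controller. Their Theorem 1 states almost global asymptotic tracking. It requires exact measurements of two non-collinear vectors, an exact gyro and the inertia matrix.

Several of these requirements have been relaxed. Almost global tracking with unknown inertia and constant gyro bias is treated in [3], [4]. The topological obstruction to global stabilization [5] is overcome by hybrid feedback [6]. Recent observers use single-axis measurements along known axes, under excitation conditions [7], [8]. In all these works the map from attitude to readings is known.

Real sensors have offsets, scale errors, misalignment, nonlinearity and drift. Calibration methods estimate a constant offset or a constant affine model from a sufficiently rich motion [9]–[11]. A tracking task need not provide such a motion. Extremum seeking [12] accepts an unknown output function, but it steers to an extremum of that function rather than to a prescribed attitude.

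This paper extends the convergence statement of [1, Theorem 1] to sensors with no parametric model. It assumes the symmetry, nondegeneracy and boundedness conditions of Section II-B. Theorem 1 gives convergence from every initial state with unknown inertia, drifting gyro bias and a disturbance torque. Theorem 2 also removes the gyro, under additional smoothness. In both, exact convergence requires growing gains and vanishing noise. Theorem 3 shows that the symmetry condition is necessary and that the noise exponent of Theorem 1 is optimal. It also shows that the Lyapunov stability asserted in [1] cannot be retained. To our knowledge, global tracking with a nonparametric unknown sensor response has not been obtained before.

The design borrows several ideas. Obtaining output derivatives by probing is the signal injection method of Combes et al. [13]. We implement it with the Chen–Fliess expansion [14] and a universal input in the spirit of Sussmann [15]. Alternating observation and control phases appears in Coron [16]. Philipona et al. [17] used Lie brackets to recover spatial structure from unknown sensors and actuators. The last estimation step is Wahba's problem [18].

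## II. Preliminaries

### A. Mathematical background and notation

Let $S(x)y=x\times y$. For $Q\in SO(3)$, $\operatorname{Log}Q$ is a shortest vector $\zeta$ with $\exp S(\zeta)=Q$. Ties, here and in later minimizations, are broken by any fixed rule. The metric $\operatorname{dist}(R_1,R_2)=|\operatorname{Log}(R_1^TR_2)|$ is bi-invariant. If $\dot R_i=R_iS(\omega_i)$, then $R_1R_2^T$ moves at speed $|\omega_1-\omega_2|$. Hence, for $t\ge t_*$,

$$\operatorname{dist}(R_1,R_2)(t)\le \operatorname{dist}(R_1,R_2)(t_*)+\int_{t_*}^{t}|\omega_1-\omega_2|. \tag{1}$$

The projection onto the centered ball of radius $a$ is $\operatorname{sat}_a$, and $x^+=\max\{x,0\}$.

For a function $G$ on the unit sphere $\mathbb S^2$ and a constant vector $\xi$, put $L_\xi G(b)=dG(b)[b\times\xi]$. Write $L_j=L_{e_j}$ for the standard basis. The Jacobi identity gives

$$[L_\xi,L_\zeta]=L_{\xi\times\zeta}. \tag{2}$$

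Let $F$ map $\mathbb S^2$ into a Euclidean space and let $q\ge1$. Define $A^qF$ as the three-row matrix with columns $(L_1G,L_2G,L_3G)^T$, where $G$ runs over the components of all $L_{j_1}\cdots L_{j_l}F$ with $0\le l\le q-1$. Since $b\times b=0$,

$$b^TA^qF(b)=0\qquad\text{for every }F. \tag{3}$$

We say that $F$ has *order* $q$ if $A^qF$ has rank two everywhere. The integer $q$ need not be minimal. The next two lemmas are proved in the Appendix.

**Lemma 1.** Every immersion has order 1, every Morse function has order 2, and every nonconstant real-analytic map has some finite order.

Thus a triaxial sensor $Tb+o$ with invertible $T$ has order 1. A single-axis sensor $a^Tb+o$ with $a\ne0$ has order 2.

Given $p=(p_1,p_2,p_3):[0,1]\to\mathbb R^3$, put $p_0=1$. For a word $\alpha=j_1\cdots j_l$ in the letters $0,1,2,3$, write $|\alpha|=l$ and

$$E_\alpha(\sigma)=\int_{0<\sigma_1<\dots<\sigma_l<\sigma}p_{j_1}(\sigma_1)\cdots p_{j_l}(\sigma_l)\,d\sigma_1\cdots d\sigma_l,\qquad E_\emptyset=1.$$

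**Lemma 2.** For each $N$ there are a smooth $p$, supported in $(0,1)$, and continuous kernels $K_\alpha$ such that $\int_0^1K_\alpha E_{\alpha'}=\delta_{\alpha\alpha'}$ whenever $|\alpha|,|\alpha'|<N$.

*Note 1.* Suppose that, for large $k$, nonnegative numbers satisfy

$$x_{k+1}\le(x_k-a_k)^++\epsilon_k,\qquad \epsilon_k\le\min\{a_k/2,a_{k+1}\},$$

and that $\sum a_k=\infty$. Then $x_{k+1}\le\epsilon_k$ for all large $k$. Indeed, $x_k>a_k$ forces a decrease of at least $a_k/2$, which cannot continue forever. Once $x_k\le a_k$, we have $x_{k+1}\le\epsilon_k\le a_{k+1}$, and this persists.

### B. Attitude kinematics, dynamics and assumptions

The body and the reference obey

$$\dot R=RS(\omega),\qquad J\dot\omega=J\omega\times\omega+\tau+d(t),\qquad \dot R_d=R_dS(\omega_d). \tag{4}$$

The attitude error is $\theta=\operatorname{dist}(R,R_d)$. For known constant unit vectors $r_1,\dots,r_m$, put $b_i=R^Tr_i$, so that $\dot b_i=b_i\times\omega$. The readings are

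$$y_i=F_i(t,b_i)+n_i,\qquad \omega_m=\omega+\eta(t)+n_0. \tag{5}$$

The functions $F_i,\eta,d$ and the constant symmetric matrix $J$ are unknown. The noises and $d$ are measurable and locally bounded.

The readings cannot distinguish $b_i$ from $-b_i$, because the sign can be absorbed into $F_i$. We therefore allow a known, possibly empty, set $\mathcal P$ of sensors with *polarity*. For $i\in\mathcal P$, the controller receives a unit vector $\ell_i(t)$ of which it knows only that $\ell_i^Tb_i\ge1/M$. Here $M\ge2$ is a constant that the controller need not know. A normalized triaxial reading qualifies if its directional error stays uniformly below a right angle.

**Assumption 1.** The identity is the only $Q\in SO(3)$ with $Qr_i=\pm r_i$ for all $i$ and $Qr_i=r_i$ for all $i\in\mathcal P$.

This implies that two of the $r_i$ are non-collinear. It holds in each of the following cases:

- There are two non-collinear vectors, both with polarity, as in [1].
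- There are two vectors, neither collinear nor orthogonal, and one has polarity.
- There are three independent, pairwise non-orthogonal vectors, with no polarity.

In the last two cases, preservation of inner products forces the signs to agree.

**Assumption 2.** For a known $q$, the matrices $A_i=A^qF_i(t,\cdot)$ satisfy $|A_i(t,b)^T\xi|\ge|b\times\xi|/M$ for all $t,b,\xi$.

By compactness, smooth time-independent sensors of order $q$ satisfy this for some $M$.

Set $N=2q+2$ when the gyro is used and $N=2q+4$ when it is not.

**Assumption 3.** We have $M^{-1}I_3\le J\le MI_3$ and $|d|,|\omega_d|\le M$, and $\omega_d$ is $M$-Lipschitz. The $F_i$ and $\eta$ are $C^N$, with derivatives of orders $0,\dots,N$ bounded by $M$. Without a gyro, the same smoothness and bounds are required of $d$ in place of $\eta$.

Fix $p$ and $K_\alpha$ from Lemma 2. The letter $C$, and the constants in $O(\cdot)$, depend only on $q$, $M$, the $r_i$, $\mathcal P$, the output dimensions, $p$ and the kernels. They may change from line to line. "Small $h$" refers to a threshold with the same dependence.

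### C. Calibration-free estimation approach

Rotating the body about an inertial direction leaves that direction unchanged in the body frame. The corresponding sensor cannot respond to this rotation, whatever its characteristic. Identity (3) is the infinitesimal form of this fact, and Assumption 2 makes the axis unique. We estimate $A_i$ by a small probing motion and read $\pm b_i$ from its left kernel. No calibration is stored, so the sensors may drift.

## III. Design of Calibration-Free Filters

A *window* is an interval $[t_*,t_*+h]$ with $h\le1$ and local time $\sigma=(t-t_*)/h$. On a window we compute the linear filter outputs

$$Y_{i,\alpha}=\int_0^1K_\alpha(\sigma)\,y_i(t_*+h\sigma)\,d\sigma. \tag{6}$$

Suppose that a state obeys $\dot x=X_0+a\sum_{j=1}^3p_j(\sigma)X_j$, where $0<a\le1$ and the $X_j$ are vector fields. Write $X_\alpha=X_{j_1}\cdots X_{j_l}$, and let $\langle\alpha\rangle$ count the nonzero letters of $\alpha$. Applying the fundamental theorem of calculus $N$ times gives

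$$G(x(t))=\sum_{|\alpha|<N}h^{|\alpha|}a^{\langle\alpha\rangle}X_\alpha G(x(t_*))\,E_\alpha(\sigma)+O\Big(h^N\max_{|\alpha|=N}\sup|X_\alpha G|\Big), \tag{7}$$

with the supremum taken along the trajectory. By Lemma 2, each kernel isolates one coefficient of the sum.

### A. Attitude determination

Given estimates $\hat A_i$ of $A_i(t_*,b_i(t_*))$, choose unit vectors $\hat b_i$ minimizing $|\hat A_i^T\hat b_i|$. For $i\in\mathcal P$, orient them so that $\ell_i(t_*)^T\hat b_i\ge0$. Call a sign pattern $\varsigma\in\{\pm1\}^m$ admissible if $\varsigma_i=1$ on $\mathcal P$. Let $\hat R$ minimize

$$\sum_i|\hat R^Tr_i-\varsigma_i\hat b_i|^2 \tag{8}$$

over rotations and admissible patterns. This amounts to at most $2^m$ Wahba problems.

**Lemma 3.** If $\|\hat A_i-A_i\|\le\delta$ for all $i$, then $\operatorname{dist}(\hat R,R(t_*))\le C\delta$.

*Proof.* Distances are at most $\pi$, so we may assume that $\delta$ is small. By (3) and minimality,

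$$|A_i^T\hat b_i|\le|\hat A_i^Tb_i|+\delta\le2\delta.$$

Assumption 2 then puts $\hat b_i$ within $C\delta$ of $b_i$ or $-b_i$. For $i\in\mathcal P$, the orientation rule excludes $-b_i$.

The minimum of (8) is therefore at most $C\delta^2$. With $Q=R(t_*)\hat R^T$, it follows that $|Qr_i-\varsigma_ir_i|\le C\delta$ for some admissible pattern. For any admissible pattern containing a minus sign, Assumption 1 and compactness give $\min_Q\sum_i|Qr_i-\varsigma_ir_i|>0$. So all signs are positive when $\delta$ is small. Then $Q-I_3$ is $O(\delta)$ on two non-collinear vectors and on their cross product, which proves the claim. ∎

### B. Filter with a rate gyro

The gyro will be used to impose, on a window,

$$\omega=v-\eta(t)+hp(\sigma)+\varepsilon(t), \tag{9}$$

where $v$ is constant and $\varepsilon$ is a servo error. For $1\le l\le q$, estimate $L_{j_1}\cdots L_{j_l}F_i$ by $h^{-2l}Y_{i,j_1\cdots j_l}$. These estimates form $\hat A_i$, and (8) gives $\hat R$.

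**Proposition 1.** Under Assumptions 1–3, suppose that (9) holds and $|n_i|\le h^N$ on the window. If $\rho\ge1+|v|$, then

$$\operatorname{dist}(\hat R,R(t_*))\le C\rho^Nh^2+Ch^{-2q}\int_{t_*}^{t_*+h}|\varepsilon|.$$

*Proof.* Let $\bar b_i$ start at $b_i(t_*)$ and solve $\dot{\bar b}_i=\bar b_i\times(\omega-\varepsilon)$. Then $|b_i-\bar b_i|\le\int|\varepsilon|$, so

$$y_i=F_i(t,\bar b_i)+O\Big(h^N+\int|\varepsilon|\Big).$$

Apply (7) to $x=(t,\bar b_i)$ with $a=h$, $X_0=\partial_t+\sum_j(v-\eta(t))_jL_j$ and $X_j=L_j$. Words of length $N$ satisfy $|X_\alpha F_i|\le C\rho^N$. Hence, for nonzero letters,

$$Y_{i,j_1\cdots j_l}=h^{2l}L_{j_1}\cdots L_{j_l}F_i(t_*,b_i(t_*))+O\Big(\rho^Nh^N+\int|\varepsilon|\Big).$$

Divide by $h^{2l}$, use $N-2l\ge2$, and apply Lemma 3. ∎

### C. Filter without a rate gyro

Now apply $\tau=p(\sigma)$ on the window. The state $x=(t,b_i,\omega)$ fits (7) with $a=1$ and

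$$X_0=\partial_t+\sum_j\omega_jL_j+\big(J^{-1}(J\omega\times\omega+d)\big)\cdot\nabla_\omega,\qquad X_j=(J^{-1}e_j)\cdot\nabla_\omega.$$

Put $Z_j=L_{J^{-1}e_j}$. If $G$ depends only on $(t,b)$, then $X_jX_0G=Z_jG$, which again depends only on $(t,b)$. We therefore use

$$h^{-2l}Y_{i,\,j_10j_20\cdots j_l0}\quad\text{to estimate}\quad Z_{j_1}\cdots Z_{j_l}F_i,\qquad1\le l\le q+1. \tag{10}$$

These quantities determine the inertia. Set $\Gamma=J^2/\det J$. Since $J^{-1}e_1\times J^{-1}e_2=Je_3/\det J$, identity (2) gives $[Z_1,Z_2]=\sum_j\Gamma_{3j}Z_j$, and cyclically.

Let $G$ run over the components of $Z_{j_1}\cdots Z_{j_l}F_i$, for all $i$ and $0\le l\le q-1$. Form matrices $D$ and $D'$ with respective columns

$$(Z_1G,Z_2G,Z_3G)^T,\qquad([Z_2,Z_3]G,[Z_3,Z_1]G,[Z_1,Z_2]G)^T.$$

Then $D'=\Gamma D$. Also $\det\Gamma=1/\det J$, so, if $D$ has rank three,

$$\Gamma=D'D^T(DD^T)^{-1},\qquad J=(\Gamma/\det\Gamma)^{1/2},\qquad L_j=\sum_lJ_{lj}Z_l. \tag{11}$$

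Evaluate (11) on the estimates (10), replacing the computed $\Gamma$ by its symmetric part. This gives $\hat J$ and $\hat A_i$, and (8) gives $\hat R$. If the inverse does not exist or the symmetric part is not positive definite, set $\hat J=\hat R=I_3$.

**Proposition 2.** Under Assumptions 1–3, suppose that $\tau=p(\sigma)$, $|n_i|\le h^N$ and $1+|\omega|\le\rho$ on the window. If $\rho^Nh^2$ is small, then

$$\|\hat J-J\|+\operatorname{dist}(\hat R,R(t_*))\le C\rho^Nh^2.$$

*Proof.* Each of the four fields raises the polynomial degree in $\omega$ by at most one. Thus $|X_\alpha F_i|\le C\rho^N$ for $|\alpha|=N$. By (7), the errors in (10) are at most $C\rho^Nh^{N-2q-2}=C\rho^Nh^2$.

Words of a given length in the $Z_j$ and in the $L_j$ are linear combinations of each other, with bounded coefficients. Assumption 2 and non-collinearity therefore give

$$|D^T\xi|^2\ge C^{-1}\sum_i|A_i^TJ^{-1}\xi|^2\ge C^{-1}\sum_i|b_i\times J^{-1}\xi|^2\ge C^{-1}|\xi|^2.$$

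At the exact data, the eigenvalues of $DD^T$ and $\Gamma$ thus lie in $[C^{-1},C]$. The operations (11) are consequently Lipschitz in a neighborhood of uniform size. So $\hat J$ and $\hat A_i$ have errors at most $C\rho^Nh^2$, and Lemma 3 applies. ∎

## IV. Attitude Tracking Using the Calibration-Free Filters

### A. Controller design

Choose a sequence with

$$1\ge h_k\ge h_{k+1}\ge h_k/2>0,\qquad\sum_kh_k=\infty. \tag{12}$$

Put $t_0=0$, $t_{k+1}=t_k+3h_k$ and $W_k=h_k^{-1/(N+1)}$. *Cell* $k$ is $[t_k,t_{k+1})$. On it we write $h=h_k$, $W=W_k$ and $s=(t-t_k)/h$. Observe that $W^Nh=1/W$ is small when $h$ is small.

The first third of each cell is used for steering, with the profile

$$\beta(s)=3s^2-2s^3\quad(0\le s\le1),\qquad\beta(s)=1\quad(s\ge1).$$

The other two thirds are windows. They give estimates $\hat R'$ of $R(t_k+h)$ and $\hat R''$ of $R(t_k+2h)$. Starting from $\hat\omega_0=0$ and $\hat R_0=I_3$, define

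$$\hat\omega_{k+1}=h_k^{-1}\operatorname{Log}(\hat R'^T\hat R''),\qquad\hat R_{k+1}=\hat R''\hat R'^T\hat R'',\qquad\xi_k=\operatorname{Log}(\hat R_k^TR_d(t_k)). \tag{13}$$

Both controllers rely on the next two lemmas.

**Lemma 4.** Let $1\le\rho\le CW$. Suppose that $\hat R'$ and $\hat R''$ have errors at most $C\rho^Nh^2$. Suppose also that $|\omega|\le C\rho$ and $|\omega-\omega(t_{k+1})|\le C\rho^2h$ on both windows. Then, for small $h$,

$$|\hat\omega_{k+1}-\omega(t_{k+1})|\le C\rho^Nh,\qquad\operatorname{dist}(\hat R_{k+1},R(t_{k+1}))\le C\rho^Nh^2. \tag{14}$$

*Proof.* Let $H=\exp(hS(\omega(t_{k+1})))$. By (1), the relative rotation over either window is within $C\rho^2h^2$ of $H$. Hence $\operatorname{dist}(\hat R'^T\hat R'',H)\le C\rho^Nh^2$, and the second bound follows by bi-invariance. For small $h$, both $\hat R'^T\hat R''$ and $H$ have angle below $\pi/2$. The map $\operatorname{Log}$ is Lipschitz there, which gives the first bound. ∎

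**Lemma 5.** Let $a_k>0$ be nonincreasing, with $\sum a_k=\infty$. Suppose that, for all large $k$:

1. $c_k=\lambda_k\xi_k$ with $\lambda_k\in[0,1]$, and $\min\{|\xi_k|,a_k\}\le|c_k|\le h_k$;
2. $\operatorname{dist}(\hat R_k,R(t_k))\le Ch_k^2$;
3. $|\omega-\omega_d-h^{-1}\beta'(s)c_k|\le Ch$ on cell $k$;
4. $h_k^2/a_{k+1}$ is below a threshold determined by these constants and $M$.

Then, for all large $k$, we have $|c_k|\le Ch^2$, $\theta\le Ch^2$ and $|\omega-\omega_d|\le Ch$ on cell $k$.

*Proof.* Consider the comparison motion

$$R^0(t)=\exp\big(-S(R_d(t_k)(\xi_k-\beta(s)c_k))\big)R_d(t).$$

It starts at $\hat R_k$. Because $c_k$ is parallel to $\xi_k$, its angular velocity is

$$\omega_d+h^{-1}\beta'(s)R_d(t)^TR_d(t_k)c_k.$$

By items 1 and 3, this is within $Ch$ of $\omega$. Item 2 and (1) then give $\operatorname{dist}(R,R^0)\le Ch^2$ on the cell. Thus

$$\theta(t)\le|\xi_k|-\beta(s)|c_k|+Ch^2,\qquad|\xi_k|\le\theta(t_k)+Ch^2.$$

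In particular, $\theta(t_{k+1})\le(\theta(t_k)-a_k)^++Ch_k^2$. Note 1 and (12) yield $\theta(t_k)\le Ch_k^2$ for large $k$. The last display now bounds $\theta$ and $c_k$, and item 3 bounds $\omega-\omega_d$. ∎

### B. Tracking with a biased gyro

With $v_{-1}=0$, set

$$v_k=\omega_d(t_k)+\operatorname{sat}_{W_k}(v_{k-1}-\hat\omega_k),\qquad c_k=\operatorname{sat}_{h_k}\xi_k.$$

Use the filter of Section III-B and the law

$$\tau=-h^{-N}(\omega_m-u),\qquad u=\begin{cases}v_{k-1}+\beta(s)(v_k-v_{k-1})+h^{-1}\beta'(s)c_k,&0\le s<1,\\ v_k+hp(\sigma),&\text{on each window.}\end{cases} \tag{15}$$

The command $u$ is continuous, and $u(t_{k+1})=v_k$. The law does not involve $F_i$, $J$ or $M$. The kinetic energy balance excludes finite escape on each cell, so solutions exist for all time.

**Theorem 1.** Consider (4)–(5) with the controller (15), under Assumptions 1–3. There are constants $h_*>0$ and $C$ with the following property. Suppose that (12) holds, that $\lim h_k<h_*$, and that $|n_i|\le h_k^N$ on cell $k$ for $i=0,\dots,m$ and all large $k$. Then, from every initial state and for all large $k$,

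$$\theta\le Ch_k^2,\qquad|\omega-\omega_d|\le Ch_k,\qquad|\tau|\le C\qquad\text{on cell }k. \tag{16}$$

In particular:

1. Without noise, the choice $h_k=1/(k+3)$ gives bounded torque and, for large $t$, $\theta\le Ce^{-2t/3}$ and $|\omega-\omega_d|\le Ce^{-t/3}$. This choice is independent of $M$.
2. If all noises are eventually bounded by $\nu\in(0,h_*^N)$, the constant choice $h_k=\nu^{1/N}$ gives $\limsup\theta\le C\nu^{1/(q+1)}$.

*Proof.* Throughout, $k$ is large and $h$ is small.

*Step 1: the rate servo.* Put $w=u-\eta$, $\varepsilon=\omega-w$ and $\rho_k=1+|v_{k-1}|+|v_k|$. The saturations give $\rho_k\le CW$ and $|w|\le CW$, whatever the estimates are. We have

$$J\dot\varepsilon=J\omega\times\omega+d-J\dot w-h^{-N}(\varepsilon+n_0),$$

$$\varepsilon^T(J\omega\times\omega)=\varepsilon^T(J\omega\times w)\le M|\varepsilon|(|\varepsilon|+|w|)|w|.$$

For small $h$, $M|w|\le h^{-N}/2$. Hence $z=(\varepsilon^TJ\varepsilon)^{1/2}$ satisfies, almost everywhere,

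$$\dot z\le-C^{-1}h^{-N}z+C(1+|u|^2+|\dot u|). \tag{17}$$

The last bracket is at most $C\rho_k/h$ on the cell, and at most $C(1+|v_k|^2)$ on the windows. Thus $z\le z(t_k)+C\rho_kh^{N-1}$ on the cell, and

$$z(t_{k+1})\le e^{-h^{1-N}/C}\,(z(t_k)+1)+C(1+|v_k|^2)h^N.$$

For small $h$, the right side is at most $z(t_k)/4+1/2$, so eventually $z(t_k)\le1$. The exponential term is then $O(h^N)$. Using (12), we obtain for large $k$

$$|\varepsilon(t_k)|\le C\rho_k^2h^N,\qquad|\varepsilon|\le C\rho_kh^{N-1}\quad\text{on cell }k. \tag{18}$$

*Step 2: the estimates.* By (18) and Proposition 1, both window estimates have error at most $C\rho_k^Nh^2$. By (9) and (18), the other hypotheses of Lemma 4 hold. So (14) holds with $\rho=\rho_k$.

At time $t_{k+1}$ we have $v_k-\omega=\eta-\varepsilon$. The saturation is nonexpansive and fixes $\eta$ once $W\ge M$. Therefore

$$|v_{k+1}-\omega_d(t_{k+1})-\eta(t_{k+1})|\le C\rho_k^Nh_k.$$

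Since $\rho_k\le CW_k$, the right side is at most $C/W_k$. It follows that $\rho_k\le C$ for all large $k$. Substituting this improved bound gives

$$|v_k-\omega_d(t_k)-\eta(t_k)|\le Ch_k,\qquad\operatorname{dist}(\hat R_k,R(t_k))\le Ch_k^2. \tag{19}$$

*Step 3: the tracking errors.* The function $\omega_d+\eta$ is Lipschitz. By (19), both $v_{k-1}$ and $v_k$ are within $Ch$ of it on cell $k$. Together with (15) and (18), this gives item 3 of Lemma 5. That lemma, with $a_k=h_k$, proves the first two bounds in (16) and gives $|c_k|\le Ch^2$.

*Step 4: the torque.* Now $|v_k-v_{k-1}|\le Ch$ and $|c_k|\le Ch^2$, so $|u|+|\dot u|\le C$. By (17) and (18), $|\varepsilon|\le Ch^N$ on the cell. Hence $|\tau|=h^{-N}|\varepsilon+n_0|\le C$.

For item 1, $t_{k+1}\le3\ln((k+3)/2)$, so $h_k\le e^{-t/3}$ on cell $k$. For item 2, $h^2=\nu^{1/(q+1)}$. ∎

*Remark 1.* The sensing model of [1] is the case $F_i(t,b)=b$, $\ell_i=b_i$, $q=1$ and $\eta=0$. For references with bounded rate and acceleration, item 1 then gives convergence from all initial states without using $J$. There is no conflict with [5], because (15) is sampled and discontinuous.

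### C. Tracking without a gyro

Let $\bar k$ be an integer or $\infty$, and put

$$h_k=\frac1{\min\{k,\bar k\}+3},\qquad\gamma_k=\frac{h_k}{\ln(1/h_k)}.$$

Then (12) holds and $\sum\gamma_k=\infty$. Use the filter of Section III-C. Let $\hat J_k$ be its output on the last window before $t_k$, with $\hat J_0=I_3$. Define

$$P_k=\operatorname{sat}_{W_kh_k}\big(\hat J_k(\omega_d(t_k)-\hat\omega_k)\big),\qquad U_k=\operatorname{sat}_{\gamma_k}(\hat J_k\xi_k),$$

$$\tau=\begin{cases}h^{-1}\beta'(s)P_k+h^{-2}\beta''(s)U_k,&0\le s<1,\\ p(\sigma),&\text{on each window.}\end{cases} \tag{20}$$

The torque is bounded on each cell, so solutions exist for all time.

**Theorem 2.** Consider (4), the readings $y_i$ and the controller (20), under Assumptions 1–3 with $N=2q+4$. Suppose that $|n_i|\le h_k^N$ on every cell $k$.

1. If $\bar k=\infty$, then (16) holds for all large $k$, from every initial state. The errors thus decay exponentially, as in Theorem 1, and the torque is bounded.
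2. For each $\Omega$, the bounds (16) also hold for all large $k$ if $|\omega(0)|\le\Omega$ and $\bar k$ is finite but sufficiently large. The threshold depends only on $\Omega$ and the data on which $C$ depends.

*Proof.* Fix $\Omega\ge|\omega(0)|$. Put

$$\Pi=J\omega-h^{-1}\beta'(s)U_k,\qquad z=|\Pi|,\qquad z_k=z(t_k).$$

The function $\Pi$ is continuous and equals $J\omega$ at each $t_k$. Also $|\omega|\le C(1+z)$. With $p$ taken as zero during steering,

$$\dot\Pi=\Pi\times\omega+h^{-1}\beta'(s)(U_k\times\omega+P_k)+d+p. \tag{21}$$

*Step 1: a bound independent of the estimates.* The first term in (21) is orthogonal to $\Pi$. Thus $\dot z\le C(\gamma_k/h_k)(1+z)+CW_k$, and Gronwall's inequality gives

$$z\le(1+C\gamma_k)z_k+CW_kh_k\quad\text{on cell }k. \tag{22}$$

For $k<\bar k$, we have $W_{k+1}/W_k=(1+h_k)^{1/(N+1)}\ge1+h_k/(2N+2)$. Since $\gamma_k/h_k$ is small with $h_k$, it follows for large $k<\bar k$ that

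$$\frac{z_{k+1}}{W_{k+1}}\le\Big(1-\frac{h_k}{4N+4}\Big)\frac{z_k}{W_k}+Ch_k.$$

The harmonic series diverges. So there are an index $k_1$, depending on $\Omega$, and a constant $C_1\ge1$, independent of $\Omega$, such that

$$z\le C_1W_k\quad\text{on cell }k \tag{23}$$

whenever $k_1\le k\le\bar k$.

*Step 2: braking.* Suppose that (23) holds on cells $k-1$ and $k$, and that $h$ is small. On the windows, $|\dot\omega|\le C(1+|\omega|)^2$. Proposition 2 and Lemma 4 therefore apply on cell $k-1$ with $\rho=CW$. They give $|\hat\omega_k-\omega(t_k)|\le1$ and $\|\hat J_k-J\|\le h$.

By (21), $\Pi$ varies by at most $CW^2h\le1$ on cell $k$. Hence, throughout that cell,

$$\hat J_k(\omega_d(t_k)-\hat\omega_k)=-\Pi(t)+O(1).$$

There is consequently a constant $\bar z$ such that, if $z_k\ge\bar z$, then $P_k$ is saturated and $\Pi^TP_k/z\le-Wh/2$ on the cell. Integrating (21) along $\Pi/z$ then gives

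$$z_{k+1}\le z_k-\tfrac12Wh+CW\gamma_k+Ch\le z_k-\tfrac14Wh.$$

If instead $z_k<\bar z$, then $z_{k+1}\le\bar z+1$.

It follows that $z_k\le\bar z+1$ at some index $k_2>k_1$ depending on $\Omega$, provided $\bar k\ge k_2$. From then on, (22) alone implies (23), because $W_k$ is large. The argument can thus be repeated on every later cell, including those beyond $\bar k$. We conclude that $|\omega|\le C$ from $t_{k_2}$ on.

*Step 3: the rate error.* Proposition 2 and Lemma 4 now apply with $\rho=C$. They give

$$\|\hat J_k-J\|\le Ch^2,\qquad|\hat\omega_k-\omega(t_k)|\le Ch,\qquad\operatorname{dist}(\hat R_k,R(t_k))\le Ch^2.$$

Let $x=\Pi-J\omega_d$. Then $\dot x=h^{-1}\beta'(s)P_k+O(1)$ and $P_k=-\operatorname{sat}_{Wh}(x(t_k)+O(h))$. Hence

$$|x(t_{k+1})|\le(|x(t_k)|-W_kh_k)^++Ch_k.$$

By Note 1, eventually $|x(t_k)|\le Ch$. Thus $|P_k|\le Ch$, and $|x|\le Ch$ on the cell.

*Step 4: the attitude error and the torque.* Write $U_k=\hat J_kc_k$ with $c_k=\lambda_k\xi_k$ and $\lambda_k\in[0,1]$. For small $h$,

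$$\min\{|\xi_k|,\gamma_k/(2M)\}\le|c_k|\le2M\gamma_k\le h.$$

Moreover,

$$\omega-\omega_d=J^{-1}x+h^{-1}\beta'(s)J^{-1}\hat J_kc_k=h^{-1}\beta'(s)c_k+O(h).$$

Lemma 5 applies with $a_k=\gamma_k/(2M)$, since $h\ln(1/h)$ is small. It gives the first two bounds in (16), and also $|U_k|\le Ch^2$. Together with $|P_k|\le Ch$, this bounds the torque (20). ∎

## V. Limits of Performance

In this section a controller is any deterministic causal rule whose closed-loop solutions exist for all time. It may know $J$ and use an exact gyro, and $d=0$. The results therefore apply to less informed controllers as well.

Fix smooth time-independent sensors $F_i$ of order $q$. The *mounting* $Q\in SO(3)$ is the family $b\mapsto F_i(Qb)$. Since $L_\xi(F_i\circ Q)=(L_{Q\xi}F_i)\circ Q$, all mountings satisfy Assumptions 2 and 3 with a common $M$. We will use the condition

$$|F_i(b)-F_i(b')|\le\Lambda\max\{|b-r_i|,|b'-r_i|\}^{q-1}|b-b'|. \tag{24}$$

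It holds for ideal triaxial sensors $F_i(b)=b$ with $q=1$, and for single-axis sensors $F_i(b)=r_i^Tb$ with $q=2$. For any $q$, it holds for $F_i(b)=(b-r_i)^{\otimes q}$. The last map has order $q$: it is an immersion away from $r_i$, and $L_\xi^qF_i(r_i)=q!\,(r_i\times\xi)^{\otimes q}$.

**Theorem 3.** Let $R_d\equiv I_3$. Every controller has the following properties.

1. Suppose that Assumption 1 fails and that a noise-free solution has $\theta\to0$. Then, for sensors $F_i(\pm b)$ with suitable signs, there is a noise-free solution along which $\theta$ has a positive limit.
2. Suppose that (24) holds and $0<\nu\le\Lambda$. For some mounting there is a solution with $|n_i|\le\nu$ for large $t$ and
$$\limsup\theta\ge\tfrac12(\nu/\Lambda)^{1/(q+1)}.$$
3. Suppose that a noise-free solution with $\ell_i=b_i$ has $\theta\to0$. Then, for some mounting, there is a solution with $n_i\to0$ and $\theta\to1$.
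4. Take zero noise and $\ell_i=r_i$. Suppose that the body started at $(I_3,0)$ stays at rest for every mounting. Then, for every mounting, so does the body started at $(Q,0)$ whenever $\operatorname{dist}(Q,I_3)\le1$.

*Proof.* If $(R,\omega,\tau)$ solves the body equations (4), so does $(QR,\omega,\tau)$ for constant $Q$. If the two motions produce the same measurements and the first is a closed-loop solution, then so is the second.

(1) Take $Q\ne I_3$ with $Qr_i=\varsigma_ir_i$ for an admissible pattern. The motion $QR$ with sensors $F_i(\varsigma_ib)$ produces the same readings and admits the same polarity signals. These sensors satisfy the same assumptions, because $L_\xi$ commutes with $b\mapsto-b$. The error of $QR$ tends to the angle of $Q$.

(2) Take a noise-free solution for the mounting $I_3$, with $\ell_i=b_i$ and error $\theta$. Let $Q$ have angle $\phi\le1$. Compare it with the motion $QR$ under the mounting $Q$. The same polarity signals are valid, since $\cos\phi\ge1/2\ge1/M$. The readings agree if the second motion has noise

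$$n_i=F_i(R^Tr_i)-F_i(QR^TQ^Tr_i).$$

Write $R^T=\exp S(\zeta)$ with $|\zeta|=\theta$. Then $QR^TQ^T=\exp S(Q\zeta)$. The two arguments of $F_i$ lie within $\theta$ of $r_i$ and differ by at most $|Q\zeta-\zeta|\le\phi\theta$. By (24), $|n_i|\le\Lambda\phi\theta^q$.

Choose $\phi=(\nu/\Lambda)^{1/(q+1)}$. If $\limsup\theta\ge\phi/2$, the first solution proves the claim. Otherwise, for large $t$, the second has $|n_i|\le\nu$ and error at least $\phi-\theta>\phi/2$.

(3) Use the same comparison with $\phi=1$. The $F_i$ are Lipschitz, so $|n_i|\le C\theta\to0$, while the error of $QR$ tends to 1.

(4) The mounting $Q'$ at attitude $Q$ gives the same readings as the mounting $Q'Q^T$ at attitude $I_3$. In the latter case the controller applies no torque, so it applies none in the former. ∎

*Remark 2.* Item 1 shows that Assumption 1 is necessary. Item 2 and Theorem 1 determine the best worst-case ultimate attitude error when a gyro is available. On any class satisfying Assumptions 1–3 and containing all mountings of sensors obeying (24), it has exact order $\nu^{1/(q+1)}$ as $\nu\to0$. Both bounds concern noise that is eventually at most $\nu$. The exponent is $1/2$ for triaxial sensors and $1/3$ for single-axis sensors. Item 3 shows that exact convergence cannot tolerate every vanishing noise. Item 4 shows that zero error cannot be both invariant and attractive for all mountings.

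## VI. Conclusions

Under Assumptions 1–3 and without noise, attitude tracking from every initial state needs neither sensor calibration, nor the inertia, nor a gyro. With a gyro, fixed gains attain the optimal order of attitude accuracy under small noise. Compared with [1], the feedback is sampled, the reference rate and acceleration must be bounded, and Lyapunov stability is necessarily lost.

The results are theoretical. The gains and filter banks are large, and no experiments were performed. Optimality is not claimed for the rate error or for the gyro-free controller, whose fixed-gain version is only semi-global in the initial rate.

## Appendix

### Proof of Lemma 1

By (3), rank two fails at $b$ exactly when $(A^qF(b))^T\xi=0$ for some unit vector $\xi\perp b$. For $q=1$, this means $dF(b)[b\times\xi]=0$, which is impossible for an immersion.

Let $F$ be Morse. Suppose that $L_\xi F(b)=0$ and $L_\xi L_\zeta F(b)=0$ for all $\zeta$. Take the constant vector $\zeta=b$. Then $L_\zeta L_\xi F(b)=0$ as well, so (2) gives $L_{\xi\times b}F(b)=0$. Thus $dF(b)$ vanishes on two independent tangent vectors, and $b$ is a critical point. There, $L_\xi L_\zeta F(b)$ is the Hessian evaluated on $(b\times\xi,b\times\zeta)$. Its vanishing for all $\zeta$ contradicts nondegeneracy.

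Let $F$ be analytic, and suppose that $(A^qF(b))^T\xi=0$ for every $q$. Put $f(R)=F(R^Tb)$. For any $\zeta$, the analytic function

$$u\mapsto\partial_sf\big(e^{sS(\xi)}e^{uS(\zeta)}\big)\big|_{s=0}$$

has derivatives $L_\xi L_\zeta^lF(b)=0$ at $u=0$, so it vanishes identically. The exponential map is onto $SO(3)$. Hence $f$ is invariant under left multiplication by rotations about $\xi$. It is also invariant under rotations about $b$. These two families generate $SO(3)$, so $F$ is constant.

For nonconstant analytic $F$, the increasing open sets $\{(b,\xi):(A^qF(b))^T\xi\ne0\}$ therefore cover the compact set of orthonormal pairs. A single $q$ then suffices. ∎

### Proof of Lemma 2

Let $\mathcal T$ be the algebra of real polynomials in noncommuting variables $x_0,\dots,x_3$, with terms of degree at least $N$ discarded. The element $E(\sigma)=\sum_{|\alpha|<N}E_\alpha(\sigma)x_\alpha$ is invertible and satisfies

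$$E'=E\Big(x_0+\sum_{j=1}^3p_jx_j\Big),\qquad E(0)=1.$$

The functions $E_\alpha$ are linearly independent exactly when the values of $E$ span $\mathcal T$.

We first construct a piecewise constant $p$. Suppose that it is defined up to $\sigma_0<1$, and that the values of $E$ so far span a proper subspace $V$. Consider the products

$$e^{s_1g_1}\cdots e^{s_Ng_N},\qquad g_l\in x_0+\operatorname{span}(x_1,x_2,x_3),\quad s_l>0,\quad\sum_ls_l<1-\sigma_0.$$

They are polynomials in the $s_l$, so their span contains all their coefficients. These include $1$ and every $g_1\cdots g_l$. The products therefore span $\mathcal T$.

Since $E(\sigma_0)$ is invertible, its product with one of them lies outside $V$. Extend $p$ by the corresponding constant pieces. After at most $\dim\mathcal T$ such steps, finitely many values of $E$ span $\mathcal T$. Extend $p$ by zero to the rest of $[0,1]$.

This spanning property persists under small $L^1$ changes of $p$. So $p$ can be taken smooth and supported in $(0,1)$. The Gram matrix of the $E_\alpha$ in $L^2(0,1)$ is then invertible, and we take the $K_\alpha$ to be the dual basis. ∎
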